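\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lo}{\mathcal{L}^1}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\vx}{{\vec{x}}}
\newcommand{\vy}{{\vec{y}}}
\newcommand{\vz}{{\vec{z}}}
\newcommand{\vw}{{\vec{w}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\spn}{\operatorname{span}}

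\title{A short proof of the convergence rate\\ of shallow quadratic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Frischauf, Scherzer and Shi that $N$ wavelets built from \emph{circular} neurons approximate a function with summable wavelet coefficients at the rate $(N+1)^{-1/2}$. We draw $N$ wavelets at random and divide their sum by $N+\sqrt N$. One identity then gives the exact mean square error, and with it the smaller bound $(1+\sqrt N)^{-1}$. No kernel estimates, frame theory or greedy iteration are needed. We also prove the accompanying universal approximation theorem directly, and we explain by examples how the wavelets have to be normalized.
\end{abstract}

\noindent\textbf{MSC:} 41A25, 41A30, 68T07\\
\textbf{Keywords:} Quadratic neural network; universal approximation; convergence rates; random sampling

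\section{Introduction}

A basic question about \emph{shallow neural networks} is how many neurons it takes to approximate a function $f:\R^n\to\R$ to a given accuracy. Frischauf, Scherzer and Shi \cite{FSS21} studied it for \emph{quadratic networks}
\begin{equation}\label{eq:net}
G(\vx)=\sum_{j=1}^N\alpha_j\,\sigma\bigl(\vx^TA_j\vx+\vw_j^T\vx+\theta_j\bigr),
\qquad \alpha_j,\theta_j\in\R,\ \vw_j\in\R^n,\ A_j\in\R^{n\times n},
\end{equation}
with an activation function $\sigma:\R\to\R$. A neuron is \emph{circular} if its matrix $A_j$ is a multiple of the identity. From differences of two circular neurons they form a wavelet system. Their main result \cite[Theorem 4.4]{FSS21} provides a linear combination $f_N$ of at most $N$ of these wavelets with
\begin{equation}\label{eq:intro}
\norm{f-f_N}_{L^2}\le\norm{f}_{\Lo}(N+1)^{-1/2},
\end{equation}
where $\norm{f}_{\Lo}$ is the infimum of the $\ell^1$-norms of the coefficients over all wavelet expansions of $f$.

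The proof in \cite{FSS21} follows Shaham, Cloninger and Coifman \cite{SCC18}. Gradient and Hessian estimates show that the neurons form an approximation to the identity with a double Lipschitz condition. The theorem then quoted from \cite{SCC18} combines the frame theory of Deng and Han \cite{DH09} with the error bound for the orthogonal greedy algorithm, see \cite{DT96} and \cite[Theorem 2.1]{BCDD08}. The later treatments \cite{FSS24,HLL25,KMPSS25} take the same route.

Two classical ideas underlie the present work. The first is Maurey's method of sampling the terms of an expansion \cite{Pis81}, familiar in neural network approximation from \cite{Bar93}; see \cite{Jon92} for an iterative counterpart. The second comes from minimax estimation, where the divisor $N+\sqrt N$ is used to make the sum of variance and squared bias constant; see Hodges and Lehmann \cite{HL50} and, for vectors, Dykstra \cite{Dyk90}. Neither idea is ours. Our contribution is the observation that together they prove \eqref{eq:intro} in one step. We have not found this combination in the literature on $N$-term approximation.

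The results are the following:
\begin{itemize}
\item Theorem \ref{th:rate} obtains \eqref{eq:intro} from the single identity \eqref{eq:key}. The proof quotes no approximation result. It removes the kernel estimates and the frame theory, and it also replaces the analysis of the greedy algorithm (see Remark \ref{re:compare}).
\item The hypotheses are weaker and the bound is better. Smoothness and monotonicity of $\sigma$ are not used, and the best $N$-term error is at most $\norm{f}_{\Lo}/(1+\sqrt N)$.
\item The norm in \eqref{eq:intro} is taken in \cite{FSS21} from \cite[(1.10)]{BCDD08}, where the expansion functions have unit length, and we keep this convention. If the coefficients refer to the unnormalized wavelets, the bound is multiplied by their common $L^2$-norm. This factor is less than $1$ for the sigmoid function. For general $\sigma$ the inequality is false without it (see Section \ref{sec:examples}).
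\end{itemize}
Section \ref{sec:rates} contains the whole proof of the main theorem and can be read on its own.

\section{Universal approximation with generalized decision functions}\label{sec:uat}

For completeness we begin with the qualitative result \cite[Theorem 2.7]{FSS21}. Our argument combines the duality method of \cite{Cyb89} with the standard reduction to one variable by the Stone--Weierstrass theorem (see \cite{HSW89,Pin99}).

\begin{definition}[Discriminatory function]
Put $\In=[0,1]^n$. A continuous $\sigma:\R\to\R$ is \emph{discriminatory} if zero is the only finite signed Borel measure on $\In$ that annihilates all functions $\vx\mapsto\sigma(\vw^T\vx+\theta)$ with $\vw\in\R^n$, $\theta\in\R$.
\end{definition}

\begin{theorem}[Universal approximation]\label{th:uat}
If $\sigma$ is continuous and discriminatory and $\bff:\In\to\R^m$ is continuous and injective, then the functions $\sigma(\bw^T\bff+\theta)$, $\bw\in\R^m$, $\theta\in\R$, span a dense subspace of $C(\In)$.
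\end{theorem}

\begin{proof}
By the Hahn--Banach and Riesz theorems it suffices to show that a finite signed Borel measure $\mu$ annihilating these functions is zero. Fix $\bw$, choose $R>\max\abs{\bw^T\bff}$ and define
\[
T:\In\to\In,\qquad T(\vx)=\Bigl(\frac{\bw^T\bff(\vx)+R}{2R},0,\dots,0\Bigr)^T .
\]
Every function $\sigma(\vw^TT(\cdot)+\theta)$ is among those annihilated by $\mu$. Since $\sigma$ is discriminatory, the image of $\mu$ under $T$ vanishes. As $\exp(\bw^T\bff)$ is a continuous function of $T$, we get $\int\exp(\bw^T\bff)\,d\mu=0$. When $\bw$ varies, these exponentials span an algebra that contains the constants and, by injectivity of $\bff$, separates points. It is dense by the Stone--Weierstrass theorem, so $\mu=0$.
\end{proof}

The choice $\bff(\vx)=(x_1,\dots,x_n,\vx^TA\vx)^T$ gives the universality of the networks \eqref{eq:net} in which all $A_j$ are multiples of a prescribed matrix $A$. This is \cite[Corollary 3.3]{FSS21}.

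\section{Convergence rates for networks of circular decision functions}\label{sec:rates}

We first recall the wavelets and the norm, and then prove the rate. For functions, $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ denote the norm and the inner product of the real space $L^2(\R^n)$.

\begin{definition}[Circular wavelets]\label{de:wavelets}
Let $r>0$, and suppose that $\vx\mapsto\sigma(r^2-\norm{\vx}^2)$ belongs to $L^1(\R^n)\cap L^2(\R^n)$ and has nonzero integral. Let $\varphi$ be its multiple with integral $1$. For $k\in\Z$ and $\vy\in\R^n$ put
\begin{equation}\label{eq:psi}
\psi(\vx)=\varphi(\vx)-\tfrac12\varphi(2^{-1/n}\vx),
\qquad
\psi_{k,\vy}(\vx)=2^{k/2}\psi\bigl(2^{k/n}(\vx-\vy)\bigr).
\end{equation}
The \emph{circular wavelet system} is $\F=\{\psi_{k,b}:k\in\Z,\ b\in2^{-k/n}\Z^n\}$. We write $\spn_N(\F)$ for the set of linear combinations of at most $N$ of its elements.
\end{definition}

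\begin{remark}\label{re:admissible}
These are the wavelets of \cite[Definition 4.1]{FSS21}. The theorem there assumes that $\sigma$ is discriminatory, nonnegative and monotonically increasing, that $\varphi$ can be normalized as above, and that
\begin{equation}\label{eq:decay}
\bigl|\sigma^{(i)}(r^2-t^2)\bigr|\le C_\sigma(1+\abs{t}^n)^{-1-\frac{2i+1}{n}}
\qquad\text{for } t\in\R,\ i=0,1,2 .
\end{equation}
We call such a pair $(\sigma,r)$ \emph{admissible}. The case $i=0$ makes $\varphi$ bounded and integrable, hence square integrable. So Definition \ref{de:wavelets} covers every admissible pair. In \cite{FSS21} the system $\F$ is called a frame. Our proof applies whether or not it is one (see Appendix \ref{sec:frame}).
\end{remark}

By a change of variables all elements of $\F$ have the norm $\norm{\psi}$. This number is positive, because the two terms of $\psi$ have the different norms $\norm{\varphi}$ and $2^{-1/2}\norm{\varphi}$.

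\begin{notation}[$\Lo$ space]
Let $D=\{g/\norm{\psi}:g\in\F\}$ be the countable set of wavelets scaled to unit length. As in \cite[(1.10)]{BCDD08}, let
\begin{equation}\label{eq:norm}
\norm{f}_{\Lo}=\inf\Bigl\{\sum_{g\in D}\abs{c_g}: f=\sum_{g\in D}c_g\,g\ \text{ in } L^2(\R^n)\Bigr\},
\end{equation}
and let $\Lo(\R^n)$ consist of the functions for which this is finite. The triangle inequality gives $\norm{f}\le\norm{f}_{\Lo}$.
\end{notation}

\begin{theorem}[Convergence rate]\label{th:rate}
Let $\F$ be as in Definition \ref{de:wavelets}, let $f\in\Lo(\R^n)$, and let $N$ be a positive integer. Then
\begin{equation}\label{eq:best}
\inf_{h\in\spn_N(\F)}\norm{f-h}\le\frac{\norm{f}_{\Lo}}{1+\sqrt N},
\end{equation}
and some $f_N\in\spn_N(\F)\subseteq\Lo(\R^n)$ satisfies
\begin{equation}\label{eq:rate}
\norm{f-f_N}\le\norm{f}_{\Lo}(N+1)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $f\ne0$. Take any expansion $f=\sum_{g\in D}c_g\,g$ with $M=\sum_g\abs{c_g}<\infty$. Let $X_1,\dots,X_N$ be independent, each equal to $M\operatorname{sign}(c_g)\,g$ with probability $\abs{c_g}/M$. Then $\E X_i=f$ and $\norm{X_i}=M$, so $\E\norm{X_i-f}^2=M^2-\norm{f}^2$. The $X_i-f$ are independent with mean zero, so all mixed terms vanish when we expand the following square:
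\begin{equation}\label{eq:key}
\E\,\Bigl\|\sum_{i=1}^N(X_i-f)-\sqrt N\,f\Bigr\|^2
=N\bigl(M^2-\norm{f}^2\bigr)+N\norm{f}^2=NM^2 .
\end{equation}
For at least one outcome the squared norm does not exceed its mean. For this outcome, division by $N+\sqrt N$ gives
\[
\Bigl\|\frac{X_1+\dots+X_N}{N+\sqrt N}-f\Bigr\|\le\frac{M}{1+\sqrt N}.
\]
The quotient on the left lies in $\spn_N(\F)$, and the infimum over all expansions yields \eqref{eq:best}. Since $1+\sqrt N>\sqrt{N+1}$ and $\norm{f}_{\Lo}>0$, the infimum in \eqref{eq:best} is strictly smaller than the right hand side of \eqref{eq:rate}. Hence $f_N$ exists.
\end{proof}

\begin{remark}[Comparison with the known arguments]\label{re:compare}
The greedy bound \cite[Theorem 2.1]{BCDD08} does not itself need a frame, so the shortest form of the earlier proof is to apply it directly to $D$. Its proof selects at each step a wavelet of maximal correlation with the residual, projects orthogonally, derives the recursion $a_k\le a_{k-1}(1-a_{k-1}/\norm{f}_{\Lo}^2)$ for the squared errors, and solves the recursion by an induction with two cases. Since $D$ is infinite, one must also make sure that the maxima are attained. None of these steps occurs above.

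Maurey's divisor $N$ gives the mean square error $(M^2-\norm{f}^2)/N$. This is too large for \eqref{eq:rate} when $\norm{f}$ is small. If that case is treated separately with $f_N=0$, one reaches $M(N+1)^{-1/2}$, which still falls short of \eqref{eq:rate} unless the infimum in \eqref{eq:norm} is attained. The divisor $N+\sqrt N$ removes both difficulties: $\norm{f}$ cancels in \eqref{eq:key}, and the better constant leaves room for the infimum.
\end{remark}

\begin{remark}[Number of neurons and other activations]
The wavelet $\psi_{k,b}$ is a linear combination of the two neurons $\sigma(r^2-2^{2j/n}\norm{\vx-b}^2)$, $j=k-1,k$. Thus $f_N$ is a network of the form \eqref{eq:net} with at most $2N$ circular neurons. The proof uses only that the elements of $D$ have unit length. It therefore holds with any nonzero $\varphi\in L^2(\R^n)$ in \eqref{eq:psi}, including the choices made in \cite{SCC18,HLL25}.
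\end{remark}

\section{Examples on the normalization}\label{sec:examples}

In this section we consider the variant $\norm{f}_{\Lo(\F)}$ of \eqref{eq:norm} in which $D$ is replaced by the unnormalized system $\F$. Rescaling the coefficients shows that $\norm{f}_{\Lo}=\norm{\psi}\norm{f}_{\Lo(\F)}$. The space is therefore the same, and \eqref{eq:rate} reads
\begin{equation}\label{eq:raw}
\norm{f-f_N}\le\norm{\psi}\,\norm{f}_{\Lo(\F)}(N+1)^{-1/2}.
\end{equation}
Whenever $\norm{\psi}\le1$, inequality \eqref{eq:intro} thus holds for both versions of the norm. The first example shows that this covers the activation function singled out in \cite{FSS21}. The second shows that the factor $\norm{\psi}$ cannot be dropped for all admissible pairs.

\begin{example}[The sigmoid function]
Let $\sigma(t)=1/(1+e^{-t})$, with $n$ and $r$ arbitrary, and put $\tilde\varphi=\frac12\varphi(2^{-1/n}\cdot)$. Monotonicity of $\sigma$ gives $0\le\varphi\le\varphi(0)$ and $\tilde\varphi\ge\frac12\varphi$. Hence
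\[
\norm{\psi}^2=\tfrac32\norm{\varphi}^2-2\langle\varphi,\tilde\varphi\rangle
\le\tfrac12\norm{\varphi}^2\le\tfrac12\varphi(0).
\]
For $s\ge0$ we have $\sigma(r^2-s)\ge e^{-s}\sigma(r^2)$, so $1=\int\varphi\ge\pi^{n/2}\varphi(0)$. Therefore $\norm{\psi}^2\le\frac12\pi^{-n/2}<1$.
\end{example}

\begin{example}[Steep activation functions]
Let $(\sigma,r)$ be admissible, and put
\[
\omega(R)=\sup\bigl\{\abs{\langle\psi_{k,\vy},\psi_{0,\vz}\rangle}:k\in\Z,\ \norm{\vy-\vz}\ge R\bigr\}.
\]
These inner products are bounded by $2^{-\abs{k}/2}\norm{\psi}_{L^1}\norm{\psi}_{L^\infty}$. For fixed $k$ they depend only on $\vy-\vz$ and tend to $0$ as $\norm{\vy-\vz}\to\infty$. Hence $\omega(R)\to0$ as $R\to\infty$.

For $b\in\Z^n$ let $u_b=\psi_{0,0}+\psi_{0,b}$, so that $\norm{u_b}_{\Lo(\F)}\le2$. The center of any $g\in\F$ has distance at least $\norm{b}/2$ from $0$ or from $b$. Consequently $\abs{\langle u_b,g\rangle}\le\norm{\psi}^2+\omega(\norm{b}/2)$, and
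\[
\inf_{h\in\spn_1(\F)}\norm{u_b-h}^2
=\norm{u_b}^2-\sup_{g\in\F}\frac{\langle u_b,g\rangle^2}{\norm{\psi}^2}
\ge2\norm{\psi}^2-2\omega(\norm{b})-\frac{\bigl(\norm{\psi}^2+\omega(\norm{b}/2)\bigr)^2}{\norm{\psi}^2}.
\]
The right hand side tends to $\norm{\psi}^2$ as $\norm{b}\to\infty$. In particular, the constant in \eqref{eq:best} is optimal for $N=1$.

Without the factor $\norm{\psi}$, inequality \eqref{eq:raw} would bound the one-term error of $u_b$ by $\sqrt2$. It is therefore false if $\norm{\psi}>\sqrt2$. This case occurs. For $\lambda\ge1$ the pair $(\sigma(\lambda^2\,\cdot),r/\lambda)$ is again admissible, and its wavelet $\lambda^n\psi(\lambda\,\cdot)$ has norm $\lambda^{n/2}\norm{\psi}$.
\end{example}

\section{Conclusion}

The convergence rate of circular networks on $\Lo(\R^n)$ follows from one second moment identity, with a better constant than before. The only property of the wavelets that enters is their common length. Regularity of the activation function and frame properties matter for a different question, namely which functions belong to $\Lo(\R^n)$. That question is not part of the theorem and is not studied here.

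\appendix
\section{The frame property}\label{sec:frame}

The proof of \cite[Theorem 4.4]{FSS21} passes through the intermediate assertion that $\F$ is a frame of $L^2(\R^n)$. We do not prove this assertion, and it needs a further hypothesis relating the width of $\varphi$ to the lattice (compare \cite[Remark 3.8]{SCC18}). In the following example monotonicity is understood in the weak sense, which is all that the kernel estimates of \cite{FSS21} use.

\begin{example}[An incomplete circular wavelet system]
Let $n=1$, $r=\frac16$ and $\sigma(t)=\max\{t,0\}^3$. The functions $t\mapsto\sigma^{(i)}(r^2-t^2)$, $i=0,1,2$, are continuous with compact support, so \eqref{eq:decay} holds. Every continuous function that is not a polynomial is discriminatory \cite{LLPS93}. Hence $(\sigma,r)$ is admissible.

The wavelet $\psi$ is even and has integral zero, and $\psi_{k,b}$ vanishes outside the open interval $J_{k,b}=(b-2^{-k}/3,\,b+2^{-k}/3)$. We claim that
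\[
h=\mathbf 1_{[1/3,\,2/3]}-\mathbf 1_{[-2/3,\,-1/3]}
\]
is orthogonal to every $\psi_{k,b}\in\F$.
\begin{itemize}
\item If $k\ge0$, each of the points $\pm\frac13,\pm\frac23$ has distance $2^{-k}/3$ from $2^{-k}\Z$. So $h$ is constant on $J_{k,b}$.
\item If $k<0$ and $b\ne0$, then $\abs{x}>\frac43$ on $J_{k,b}$. So $h$ vanishes there.
\item If $k<0$ and $b=0$, then $h\,\psi_{k,0}$ is odd.
\end{itemize}
Thus the span of $\F$ is not dense in $L^2(\R)$, and $\F$ is not a frame of this space. Theorem \ref{th:rate} holds for this system all the same.
\end{example}

\end{document}
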